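\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\SF}{\mathrm{SF}}

\title{Unbalanced Sobolev Descent by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Mroueh and Rigotti on Unbalanced Sobolev Descent (USD), which computes the rate at which USD decreases the Maximum Mean Discrepancy (MMD). Completing a square turns the definition of the critic into a least-squares problem, and the rate of decrease is the minimum value of that problem. The identity and its sign then follow from one line. The proof needs no Markov generator, functional derivative, covariance operator or formula for the critic. It applies with or without conservation of mass, in any feature dimension, to finitely many particles and to their infinite-particle limit. The criterion for strict descent and the acceleration over Sobolev descent can be read off the same minimum. We also examine the convergence claim that follows the original theorem. It fails as stated, as we show by an example, and it holds once the path is assumed to stay in a compact set.
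\end{abstract}

\section{Introduction}

Sobolev descent \cite{SD} and the MMD flow \cite{AKSG} move a cloud of particles towards a target distribution along the gradient of a critic function. Unbalanced Sobolev Descent (USD), due to Mroueh and Rigotti \cite{USD}, also lets the critic change the weights of the particles. Its main guarantee \cite[Theorem~3]{USD} concerns the path $q_t$ obtained in the limit of infinitely many particles:
\begin{equation}\label{eq:main}
\frac12\frac{d}{dt}\MMD^2(p,q_t)=-\big(\MMD^2(p,q_t)-\lambda\,\SF^2(p,q_t)\big)\le 0 .
\end{equation}
Here $p$ is the target and $\SF$ is the kernel Sobolev-Fisher discrepancy with regularization $\lambda$.

The original proof derives the generator of a measure-valued process and applies it to the functional derivative of the squared MMD. It rewrites the advection term with a Gramian operator and the reaction term with a covariance operator. It then recombines the two using a closed formula for the critic. The sign requires a separate inequality.

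In this paper we work directly with the optimization problem that defines the critic. Let $\delta$ be the difference of the mean embeddings of $p$ and $q_t$, and let $B$ be the bilinear form that penalizes the critic. After completing a square, the critic $u$ minimizes
\[
J(f)=\nor{\delta-\lambda f}^2+\lambda B(f,f),
\]
and the minimum is $\MMD^2-\lambda\SF^2$. Since $J$ is stationary at $u$ in the direction of the residual $r=\delta-\lambda u$, we have $B(u,r)=\nor r^2$. The product rule along the particles then gives
\[
-\frac12\frac{d}{dt}\MMD^2=B(u,\delta)=B(u,r)+\lambda B(u,u)=J(u)\ge0 .
\]
This is the entire computation. Sections~\ref{sec:ls} and~\ref{sec:usd} state it precisely and justify the infinite-particle limit, which is taken formally in \cite{USD}. Section~\ref{sec:conv} treats long-time convergence. All proofs are in Appendix~\ref{app:proofs}, and none uses a result of \cite{USD} or \cite{SD}.

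\section{Kernel Sobolev-Fisher Discrepancy and Least Squares}\label{sec:ls}

This section recalls the discrepancy and rewrites it as a minimum.

\subsection{Setting}

Let $\cX\subset\R^d$ and let $\cH$ be a real Hilbert space. Let $\Phi:\cX\to\cH$ be a bounded $C^1$ feature map with bounded derivatives. We view $f\in\cH$ as the function $f(x)=\scal{f}{\Phi(x)}$. This covers $\cH=\R^m$. It also covers the infinite-dimensional kernels of \cite{USD}, since $x\mapsto k(x,\cdot)$ is $C^1$ when $k$ is $C^2$ \cite[Lemma~4.34]{SC}, and the two bounds are assumptions A1 and A2 there. The boundary assumption A3 is not needed.

Fix $\lambda>0$, $\alpha\ge0$, $\gamma\in\{0,1\}$ and a finite target measure $p$. In the unbalanced case $\gamma=0$, let $\cM_\gamma$ be the set of nonzero finite nonnegative measures on $\cX$. In the mass-conserving case $\gamma=1$, let it be the set of probability measures; the variance computations of \cite{USD} use the same normalization. We give $\cM_\gamma$ the topology of weak convergence against bounded continuous functions.

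For $q\in\cM_\gamma$ write $\E_qf=\int f\,dq$ and
\[
\mu(q)=\E_q\Phi,\qquad \delta_{p,q}=\mu(p)-\mu(q),\qquad \MMD(p,q)=\nor{\delta_{p,q}} .
\]
Define a bounded, symmetric, nonnegative bilinear form on $\cH$ by
\begin{equation}\label{eq:B}
B_q(f,g)=\E_q\big[\nabla f\cdot\nabla g+\alpha\,(f-\gamma\E_qf)(g-\gamma\E_qg)\big].
\end{equation}
The last factor can be replaced by $g$, because $f-\E_qf$ has mean zero when $\gamma=1$.

\begin{definition}[Kernel Sobolev-Fisher Discrepancy \cite{USD}]\label{def:SF}
Let
\[
L_q(f)=2\scal{\delta_{p,q}}{f}-B_q(f,f)-\lambda\nor f^2,
\qquad \SF^2(p,q)=\sup_{f\in\cH}L_q(f).
\]
The continuous, strongly concave quadratic $L_q$ has a unique maximizer $u_{p,q}$, called the critic.
\end{definition}

When $q$ is clear we write $\delta=\delta_{p,q}$, $u=u_{p,q}$ and $r=\delta-\lambda u$. The rate in \eqref{eq:main} is denoted by
\[
\Delta(q)=\MMD^2(p,q)-\lambda\,\SF^2(p,q).
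\]

\subsection{Completing the Square}

\begin{proposition}[Least-Squares Form]\label{pro:ls}
Let $J_q(f)=\nor{\delta-\lambda f}^2+\lambda B_q(f,f)$. Then
\begin{align}
\Delta(q)&=J_q(u)=\min_{f\in\cH}J_q(f),\label{eq:min}\\
B_q(u,f)&=\scal{r}{f}\qquad\text{for all }f\in\cH.\label{eq:normal}
\end{align}
\end{proposition}

Thus $\lambda u$ is a penalized fit to the MMD witness $\delta$, and $\Delta(q)$ is the cost of the fit. Comparing with $f=0$ gives
\begin{equation}\label{eq:bounds}
\nor r^2\le\Delta(q)\le\nor\delta^2,\qquad\text{and hence}\qquad \lambda\nor u\le2\nor\delta .
\end{equation}

\section{Continuous Unbalanced Sobolev Descent}\label{sec:usd}

We now identify the minimum in \eqref{eq:min} with the rate of descent.

\subsection{Particles and Their Limit}

USD evolves $q^n_t=\sum_{i=1}^nw^i_t\,\delta_{X^i_t}\in\cM_\gamma$, a sum of Dirac masses with positive weights, by
\begin{equation}\label{eq:usd}
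\dot X^i_t=\nabla u(X^i_t),\qquad
\dot w^i_t=\alpha\big(u(X^i_t)-\gamma\E_{q^n_t}u\big)w^i_t,\qquad u=u_{p,q^n_t}.
\end{equation}
The first equation is the advection step and the second is the reaction step. An \emph{infinite-particle limit} is a family of measures $(q_t)_{t\ge0}$, with $q_0\in\cM_\gamma$, such that $q^n_t\to q_t$ weakly for every $t$ along a sequence of solutions of \eqref{eq:usd}.

The only fact about the discrepancies that we need in order to pass to the limit is their continuity.

\begin{lemma}[Continuity]\label{lem:cont}
The functions $\MMD(p,\cdot)$ and $\Delta$ are continuous on $\cM_\gamma$.
\end{lemma}

\subsection{Decrease of the MMD}

\begin{theorem}[Rate of Descent; {\cite[Theorem~3]{USD}}]\label{thm:main}
Let $q_t$ be a solution of \eqref{eq:usd} or an infinite-particle limit. Then for every $t\ge0$,
\[
\frac12\frac{d}{dt}\MMD^2(p,q_t)=-\big(\MMD^2(p,q_t)-\lambda\,\SF^2(p,q_t)\big)=-\min_{f\in\cH}J_{q_t}(f)\le0 .
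\]
\end{theorem}

\paragraph{Remarks.}
a) One may instead define the infinite-particle path by the equation
\[
\partial_tq_t=-\mathrm{div}(q_t\nabla u)+\alpha(u-\gamma\E_{q_t}u)\,q_t .
\]
Its weak form, for test functions $f\in\cH$, is
\begin{equation}\label{eq:weak}
\frac{d}{dt}\E_{q_t}f=B_{q_t}(u,f).
\end{equation}
Our computation applies directly to every curve satisfying \eqref{eq:weak}, and no limit has to be taken. In that case $\Phi$ and its derivatives may be unbounded, provided the mean embeddings exist and the forms $B_{q_t}$ are bounded.

b) As in \cite{USD}, the theorem concerns a given path. Existence of paths on $\R^d$ is addressed after its proof.

\subsection{Strict Descent and Acceleration}

The two terms of $J_q$ are nonnegative, and the first vanishes only at $f=\delta/\lambda$. This determines when the descent stalls.

\begin{corollary}[Strict Descent]\label{cor:strict}
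$\Delta(q)>0$ if and only if $B_q(\delta,\delta)>0$.
\end{corollary}

In the notation of \cite{USD}, $B_q$ is the form of the nonnegative operator $D(q)+\alpha C_\gamma(q)$. The criterion therefore says that $\delta$ lies outside the null space of this operator.

Next, $J_q$ is nondecreasing in $\alpha$, and so is its minimum. Sobolev descent is the case $\alpha=0$. We indicate the dependence on $\alpha$ by a superscript.

\begin{corollary}[Acceleration]\label{cor:acc}
For $\alpha>0$ we have $\Delta^\alpha(q)\ge\Delta^0(q)$. Equality holds if and only if the Sobolev critic $u^0$ satisfies $u^0=\gamma\E_qu^0$ $q$-almost everywhere.
\end{corollary}

By \eqref{eq:normal}, $u^0\ne0$ whenever $\delta\ne0$. The inequality is therefore strict if $\delta\neq0$ and the form $f\mapsto\E_q(f-\gamma\E_qf)^2$ is positive definite. This recovers \cite[Lemma~1]{USD}, whose proof relies on these two conditions.

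\section{Convergence to the Target}\label{sec:conv}

The text following Theorem~3 in \cite{USD} asserts that strict descent implies $\MMD(p,q_t)\to0$. It offers the null-space condition as a way to ensure strict descent. In our notation that condition is
\begin{equation}\label{eq:N}
B_q(\delta_{p,q},\delta_{p,q})>0\qquad\text{for all }q\in\cM_\gamma\text{ with }q\ne p.\tag{N}
\end{equation}
The assertion needs a further hypothesis, because a positive rate of descent can tend to zero while the MMD stays large.

\begin{proposition}[Strict Descent without Convergence]\label{pro:ex}
Let $\cX=\R$, $\cH=\R^2$ and $\Phi(x)=e^{-x^2}(1,\,1-x^2)$. Let $p$ be the unit mass at $0$, and let $\alpha,\lambda>0$.
\begin{enumerate}
\item[(i)] For $\gamma=0$, condition \eqref{eq:N} holds.
\item[(ii)] For $\gamma\in\{0,1\}$ there is an $R$ with the following property. Every solution of \eqref{eq:usd} started from a probability measure on $[R,\infty)$, and every infinite-particle limit of such solutions, satisfies $\Delta(q_t)>0$ and $\MMD(p,q_t)\ge1$ for all $t$.
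\end{enumerate}
\end{proposition}

Compactness of the path repairs the assertion.

\begin{corollary}[Convergence]\label{cor:conv}
Let $(q_t)_{t\ge0}$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] Suppose the path stays in a compact set $K\subset\cM_\gamma$ on which $\delta\ne0$ implies $B_q(\delta,\delta)>0$. Then $\MMD(p,q_t)\to0$.
\item[(ii)] Suppose $p\in\cM_\gamma$ and \eqref{eq:N} holds. Then $q_t\to p$ weakly if and only if the path stays in a compact subset of $\cM_\gamma$.
\end{enumerate}
\end{corollary}

\paragraph{Remarks.}
a) Compactness is automatic when $\gamma=1$ and $\cX$ is compact. By part (ii), it is also necessary for the weak convergence claimed in \cite{USD}.

b) The features of Proposition~\ref{pro:ex} satisfy A1--A3 of \cite{USD}. Their kernel takes both signs, which the finite-dimensional setting of the assertion allows.

c) For $\gamma=1$ the example shows only that strict descent along the path is insufficient. We do not decide whether \eqref{eq:N} alone suffices in that case on a noncompact domain.

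\section{Relation to Previous Work}

Theorem~\ref{thm:main} is due to Mroueh and Rigotti \cite{USD}, and Appendix~\ref{app:table} compares the two proofs step by step. The case $\alpha=0$ is due to Mroueh, Sercu and Raj \cite{SD}, who obtain the sign from a norm bound on an inverse operator. Tian, Sriperumbudur, Gretton and Chen \cite{TSGC} extend that analysis to unbounded kernels without a boundary condition and obtain decay estimates under range conditions. They also work from the closed formula for the critic.

The closest argument we know is that of Mroueh and Nguyen \cite{MN}, for a parametric flow without reaction. They already differentiate the mean embedding directly, write the rate as a sum of two squares, and characterize strict descent. They connect the rate to the discrepancy through a Gramian operator and its regularized inverse. What we add is that the sum of squares is the critic's own objective after completing the square. This removes the operators and the inverse, and gives the identity, the sign, the equality case and the comparison in $\alpha$ from one formula.

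The tools are classical. Equation \eqref{eq:normal} is the weak form of the linear system for the critic in \cite{USD}. Formula \eqref{eq:min} is a quadratic instance of Moreau's duality \cite{Moreau}. Regression descriptions of other kernel flows appear in \cite{ZM,Nusken}.

Corollary~\ref{cor:conv} is the usual Lyapunov--LaSalle argument; see \cite{CGW} for a version for flows of measures. The convergence argument in \cite{SD} presumes that the MMD reaches its limit at a finite time. Arbel et al.\ \cite[Appendix~D.1]{AKSG} observed that the null-space condition amounts to excluding non-optimal equilibria. Escape of weighted particles to infinity is discussed in \cite{LKS}.

\section{Conclusion}

The rate at which USD decreases the MMD is the minimum of the least-squares problem solved by its critic. This gives the theorem of Mroueh and Rigotti from the product rule and one first-order condition. Strict descent and acceleration are properties of the same minimum. Convergence to the target follows when descent is strict on a compact set containing the path.

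\begin{thebibliography}{99}

\bibitem{USD} Y.~Mroueh and M.~Rigotti. Unbalanced Sobolev descent. \emph{NeurIPS}, 2020. arXiv:2009.14148.

\bibitem{SD} Y.~Mroueh, T.~Sercu and A.~Raj. Sobolev descent. \emph{AISTATS}, 2019. arXiv:1805.12062.

\bibitem{AKSG} M.~Arbel, A.~Korba, A.~Salim and A.~Gretton. Maximum mean discrepancy gradient flow. \emph{NeurIPS}, 2019. arXiv:1906.04370.

\bibitem{SC} I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.

\bibitem{TSGC} C.~Tian, B.~K.~Sriperumbudur, A.~Gretton and Z.~Chen. Sobolev regularized MMD gradient flow. arXiv:2605.11884, 2026.

\bibitem{MN} Y.~Mroueh and T.~Nguyen. On the convergence of gradient descent in GANs: MMD GAN as a gradient flow. arXiv:2011.02402, 2020.

\bibitem{Moreau} J.-J.~Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 93:273--299, 1965.

\bibitem{ZM} J.-J.~Zhu and A.~Mielke. Kernel approximation of Fisher-Rao gradient flows. arXiv:2410.20622, 2024.

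\bibitem{Nusken} N.~N\"usken. Stein transport for Bayesian inference. arXiv:2409.01464, 2024.

\bibitem{CGW} J.~A.~Carrillo, R.~S.~Gvalani and J.~Wu. An invariance principle for gradient flows in the space of probability measures. arXiv:2010.00424, 2020.

\bibitem{LKS} T.~J.~Logarajah, J.~Knoblauch and L.~Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.

\bibitem{Rao} R.~Ranga Rao. Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.}, 33:659--680, 1962.

\end{thebibliography}

\appendix
\begin{center}\textbf{Supplementary Material}\end{center}

\section{Summary Table}\label{app:table}

\begin{center}
\small
\begin{tabular}{lll}
\toprule
Step & Proof in \cite{USD} & This proof\\
\midrule
Critic & inverse of $D+\alpha C_\gamma+\lambda I$ & minimizer of $J_q$\\
Time derivative & generator and functional derivative & product rule\\
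Advection and reaction & two operator identities & definition of $B_q$\\
Sign & separate bound $\lambda\SF^2\le\MMD^2$ & $J_q\ge0$\\
Acceleration & Woodbury identity & $J_q$ is nondecreasing in $\alpha$\\
Limit $n\to\infty$ & formal & dominated convergence\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

\subsection{The Main Theorem}

\begin{proof}[Proof of Proposition~\ref{pro:ls}]
Expanding the square gives $J_q(f)=\nor\delta^2-\lambda L_q(f)$, which proves \eqref{eq:min}. The derivative of $s\mapsto J_q(u+sf)$ at $0$ is $2\lambda\big(B_q(u,f)-\scal rf\big)$. It vanishes, which proves \eqref{eq:normal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
We use a standard fact \cite{Rao}. If probability measures on a separable metric space converge weakly, then their integrals converge uniformly over any family of functions that is uniformly bounded and equicontinuous at each point. Dividing by the total mass extends this to $\cM_\gamma$.

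Let $q_j\to q$ in $\cM_\gamma$. As $f$ ranges over a ball of $\cH$, the functions $f$, $f^2$ and $|\nabla f|^2$ form such a family, because $\Phi$ and its derivatives are bounded and continuous. Hence $\mu(q_j)\to\mu(q)$ in norm, and $L_{q_j}\to L_q$ uniformly on balls. By \eqref{eq:bounds} the maximizers lie in a common ball, so the maxima converge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The computation.} Let $q_t$ solve \eqref{eq:usd}. For fixed $f\in\cH$, the product rule gives
\[
\frac{d}{dt}\sum_iw^i_tf(X^i_t)=\E_{q_t}\big[\nabla u\cdot\nabla f+\alpha(u-\gamma\E_{q_t}u)f\big]=B_{q_t}(u,f),
\]
which is \eqref{eq:weak}. The left side is $\frac{d}{dt}\scal{\mu(q_t)}{f}$. At a given time, take $f=\delta=r+\lambda u$ and use \eqref{eq:normal}:
\[
-\frac12\frac{d}{dt}\nor{\delta_{p,q_t}}^2=B_{q_t}(u,r+\lambda u)=\nor r^2+\lambda B_{q_t}(u,u)=J_{q_t}(u)\ge0 .
\]
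By \eqref{eq:min}, this is the claim.

\emph{The limit.} Let $q^n_t\to q_t$. We have just shown that
\begin{equation}\label{eq:int}
\MMD^2(p,q^n_t)=\MMD^2(p,q^n_0)-2\int_0^t\Delta(q^n_s)\,ds .
\end{equation}
The initial values converge and the MMD is nonincreasing. So by \eqref{eq:bounds}, the integrands and the norms of the critics are bounded uniformly in $n$ and $s$. Lemma~\ref{lem:cont} and dominated convergence will give \eqref{eq:int} for $q_t$, with a continuous integrand, once we know that $q_t$ is a continuous curve in $\cM_\gamma$.

The bound on the critics gives $|\dot X^i_t|\le C$ and $|\dot w^i_t|\le Cw^i_t$, with $C$ independent of $n$, $i$ and $t$. The total mass thus stays within a factor $e^{Ct}$ of its initial value, and $q_t\in\cM_\gamma$. For bounded Lipschitz $\varphi$, the same bounds make $t\mapsto\E_{q^n_t}\varphi$ locally Lipschitz, uniformly in $n$. Hence $t\mapsto q_t$ is weakly continuous. Differentiating the limit of \eqref{eq:int} finishes the proof.
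\end{proof}

\paragraph{On the remarks after Theorem~\ref{thm:main}.}
a) The computation uses the dynamics only through \eqref{eq:weak}. Weak differentiability suffices even in infinite dimension. Indeed, the uniform boundedness principle gives $\nor{\mu(q_s)-\mu(q_t)}=O(|s-t|)$ as $s\to t$, so
\[
\nor{\delta_{p,q_s}}^2-\nor{\delta_{p,q_t}}^2=-2\scal{\mu(q_s)-\mu(q_t)}{\delta_{p,q_t}}+O(|s-t|^2).
\]

b) Let $\cX=\R^d$. The critic solves the coercive linear problem \eqref{eq:normal}, whose data depend continuously on positions and weights. The vector field in \eqref{eq:usd} is therefore continuous, and for $\gamma=1$ it is tangent to $\sum_iw^i=1$. Peano's theorem and the bounds on $\dot X^i_t$ and $\dot w^i_t$ give global solutions. If $q^n_0$ converges in $\cM_\gamma$, these bounds also make the paths tight and equicontinuous on bounded time intervals. The theorems of Prokhorov and Arzel\`a--Ascoli then give an infinite-particle limit along a subsequence.

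\subsection{Strict Descent, Acceleration and Convergence}

\begin{proof}[Proof of Corollary~\ref{cor:strict}]
By \eqref{eq:min}, $\Delta(q)=0$ exactly when some $f$ satisfies both $\lambda f=\delta$ and $B_q(f,f)=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:acc}]
We have $J^\alpha_q(f)=J^0_q(f)+\lambda\alpha\,\E_q(f-\gamma\E_qf)^2$, and $u^0$ is the unique minimizer of $J^0_q$. Hence $\min J_q^\alpha\ge\min J_q^0$, with equality exactly when the added term vanishes at $u^0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:ex}]
The elements of $\cH$ are the functions $(a-bx^2)e^{-x^2}$. The vector $\mu(p)=(1,1)$ corresponds to $a=2$ and $b=1$.

(i) Suppose $B_q(\delta,\delta)=0$. Then the function $\delta$ and its derivative vanish on the support of $q$. If the support contains a point other than $0$, this forces $\delta=0$, since a nonzero polynomial $a-bx^2$ has no double root away from $0$. But the two coordinates of $\delta$ differ by $\int x^2e^{-x^2}dq>0$, a contradiction. So $q=wp$ for some $w>0$. Now $0=\delta(0)=2(1-w)$ gives $q=p$.

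(ii) Let $S_R$ be the set of $q\in\cM_\gamma$ with mass at most $2$ and support in $[R-1,\infty)$. As $R\to\infty$, both $\mu(q)$ and the norm of the form $B_q$ tend to $0$, uniformly on $S_R$. By \eqref{eq:normal} and \eqref{eq:bounds}, so does $r$. Thus $\delta$ and $\lambda u$ both tend uniformly to $\mu(p)$, which has norm $\sqrt2$.

Fix $R\ge4$ so large that, throughout $S_R$, we have $\nor\delta\ge1$, and both $\delta$ and $\lambda u$ have coefficients $a\le3$ and $b\ge\frac12$. On $[3,\infty)$ a function with such coefficients is negative, and its derivative is
\[
2x\big(b(x^2-1)-a\big)e^{-x^2}>0 .
\]
So while $q^n_t\in S_R$, every particle moves to the right. The total mass decreases if $\gamma=0$ and is constant if $\gamma=1$. The positions therefore remain at least $R$ and the mass at most $1$, and by continuity the path never leaves $S_R$. Infinite-particle limits of such paths also lie in $S_R$.

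On $S_R$ we have $\MMD(p,q)\ge1$ and $B_q(\delta,\delta)\ge\E_q(\delta')^2>0$. Corollary~\ref{cor:strict} gives $\Delta(q)>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
(i) Otherwise, by monotonicity, $\MMD(p,q_t)\ge\varepsilon>0$ for all $t$. On the compact set $\{q\in K:\MMD(p,q)\ge\varepsilon\}$ the function $\Delta$ is continuous and positive, so it is at least some $c>0$. Theorem~\ref{thm:main} gives $\MMD^2(p,q_t)\le\MMD^2(p,q_0)-2ct$, which is impossible for large $t$.

(ii) If the path stays in a compact set, then (i) applies. Every limit point $q$ as $t\to\infty$ has $\delta_{p,q}=0$, so $q=p$ by \eqref{eq:N}. Hence $q_t\to p$. Conversely, a continuous path converging to $p$ forms a compact set together with $p$.
\end{proof}

\end{document}
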